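\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Nonlinear Iteratively Reweighted Least Squares without Convexity:\\ Exact Limits and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Iteratively Reweighted Least Squares (IRLS) for minimizing the $\ell_p$-residual of a {\it nonlinear} equation, $1\le p<2$. The analysis of Sigl needs strong convexity conditions or yields only accumulation points. For inconsistent data it concerns a smoothed problem, and its error estimate has a term that does not decay. We change the update of the smoothing parameter and remove these restrictions for all locally Lipschitz tame maps, in particular for analytic and semialgebraic ones. With an arbitrarily small quadratic perturbation and with local, inexact inner solves, the whole sequence converges to a stationary point of the {\it unsmoothed} residual. If the residual grows with order $q>p$ at the limit, the error is $O(n^{-1/(q-p)})$, and no choice of smoothing parameters improves this exponent. For smooth maps, quadratic growth with any constant gives linear convergence, provided that $p>1$ or strict complementarity holds. We also give a condition for convergence to the global minimizer, and show that random initial weights make the limit quasi-optimal up to a factor that depends only logarithmically on the number of equations. We conclude with examples. One of them shows that the original smoothing rule can produce a divergent sequence for a tame $\mathcal C^3$ map.
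\end{abstract}

\section{Introduction}

\subsection{Reweighted Least Squares for Nonlinear Equations}

Let $A$ be a nonlinear map from a closed set $X\subset\R^k$ to $\R^m$, let $y\in\R^m$, and put $r(x)=A(x)-y$. We consider the problem
\begin{equation}\label{lp}
\min_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^m|r_i(x)|^p,\qquad 1\le p<2 .
\end{equation}
Iteratively Reweighted Least Squares (IRLS) replaces it by the problems
\begin{equation}\label{irls}
x^{n+1}\in\argmin_{x\in X}\ \frac p2\sum_{i=1}^m w_i^n r_i(x)^2+\omega\|x-x^n\|^2,\qquad w_i^n=\big(r_i(x^n)^2+\epsilon_n^2\big)^{(p-2)/2},
\end{equation}
where $\omega\ge0$. Each step decreases the smoothed residual
$$f_\epsilon(x)=\sum_{i=1}^m\big(r_i(x)^2+\epsilon^2\big)^{p/2}$$
for $\epsilon=\epsilon_n$. To solve \eqref{lp} one has to let $\epsilon_n\to0$. The weight of every equation that is satisfied in the limit then tends to infinity.

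For {\it linear} maps this is well understood. Following Daubechies, DeVore, Fornasier and G\"unt\"urk \cite{DDFG}, global linear rates under null space conditions were proved for basis pursuit \cite{KMS}, robust regression \cite{PKV22} and nuclear norm minimization \cite{KMaS}.

The nonlinear case was taken up by Sigl \cite{Sigl}, with $X=\R^k$, a fixed $\tilde\epsilon>0$ and the rule
\begin{equation}\label{old}
\epsilon_0=1,\qquad \epsilon_{n+1}=\min\Big\{\max\big\{\min_i|r_i(x^{n+1})|,\tilde\epsilon\big\},\ \epsilon_n,\ \max_i|r_i(x^{n+1})|\Big\}.
\end{equation}
Her standing assumption is the boundedness and coercivity condition (BCC) at a minimizer $x^*$,
\begin{equation}\label{bcc}
\alpha\|x-x^*\|\le\|A(x)-A(x^*)\|_p\le\beta\|x-x^*\| .
\end{equation}
Under \eqref{old}, the limit $\bar\epsilon$ of $\epsilon_n$ is positive unless $A(x^*)=y$. For $\omega=0$, Theorem 3.17 of \cite{Sigl} asserts convergence to the global minimizer of $f_{\bar\epsilon}$ under a first uniform strong convexity condition (USCC-1): each step decreases the objective in \eqref{irls} by at least $c\|x^{n+1}-x^n\|^2$. The theorem also contains the estimate
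\begin{equation}\label{oldrate}
\|x^{n+1}-x^*\|^2\le\mu\|x^n-x^*\|^2+\nu\|r(x^*)\|_p^2,\qquad \mu<1 .
\end{equation}
This requires quadratic growth of $\|r\|_p^2$ along the iterates (USCC-2), with a constant larger than $2^{1+2/p}(m^2+1)\beta^2$. Without convexity, Theorem 4.6 of \cite{Sigl} shows for $A\in\mathcal C^1$ and large $\omega$ that accumulation points are critical for $f_{\bar\epsilon}$.

Other general results on nonconvex IRLS also concern a smoothed objective \cite{ZSC,ODBP,PKV23}. Exact linear convergence is known for robust subspace recovery under conditions on the data \cite{LLMZ}. Convergence of the whole sequence with vanishing smoothing was recently obtained for some splitting and variable smoothing methods \cite{Tao1,XLP}; see \cite{Tao2} for counterexamples. These methods do not include IRLS. For smooth $A$, convergence and linear rates are known for the prox-linear method \cite{Pauwels,DL}, whose subproblems are themselves $\ell_p$-problems.

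\subsection{The contribution of this paper}

We keep the iteration \eqref{irls} and replace \eqref{old} by a different rule: $\epsilon_n$ is halved whenever no residual has grown appreciably. We assume that a sublevel set of $f$ is bounded and that $A$ is locally Lipschitz and {\it tame}. Tameness is not assumed in \cite{Sigl}, but it holds for all polynomial, analytic and semialgebraic maps. Our main result, Theorem \ref{main}, gives the following.
\begin{itemize}
\item For every $\omega>0$ the iterates have finite length and converge to a stationary point of $f$ itself, also for $p=1$. Neither convexity, differentiability nor the BCC is needed, and \eqref{irls} may be solved locally and inexactly. For $\omega=0$ the same holds under the USCC-1, and the moduli of the residuals converge even without it.
\item If $f$ grows with order $q$ at the limit, the error is $O(n^{-1/(q-p)})$ for $q>p$ and decays linearly for $q=p$. The exponent is optimal among all smoothing rules.
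\item If $A$ is smooth and $f$ grows quadratically near the limit, the convergence is linear. In contrast to \eqref{oldrate}, any positive growth constant suffices and there is no additive term. For $p=1$ we need strict complementarity, which cannot be omitted.
\end{itemize}
For smooth $A$ and large $\omega$, all of this remains true with a single {\it linear} least squares problem per iteration. The constants in the rates are not explicit.

Convergence to a global minimizer fails in general. In fact, the corresponding assertion of \cite[Theorem 3.17]{Sigl} is incorrect, as we show in Section \ref{sec:false}. We prove two substitutes: linear convergence to $x^*$ when $p>1$ and the initial residual is below an explicit threshold, and a quasi-optimality bound that needs no convexity. We also show that tameness alone does not suffice, since with the rule \eqref{old} the iterates can diverge.

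The proof builds on Kurdyka's method of differentiating along a definable curve on which the descent is slowest \cite{Kurdyka}, and on the summation arguments of \cite{AMA,AB}. The use of the value of the subproblem comes from \cite{BP}. The smoothing parameter is treated as a variable in \cite{WZW,Tao1}, and degenerate metrics are handled by a change of variables in \cite{CFS}. A related test for reducing $\epsilon_n$ was used for convex problems in \cite{BCWW}. The usual argument bounds a gradient by the length of the step, and unbounded weights destroy this bound. Lemma \ref{key} avoids it by showing that the uncontrolled terms have a favorable sign.

\subsection{Outline of the paper}

Section 2 fixes the setting and states the algorithm. Section 3 contains the convergence analysis and the rates. Section 4 deals with starting points and global minimizers, and Section 5 with examples. The linearized iteration is treated in the Appendix.

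\section{Nonlinear Residual IRLS with Vanishing Smoothing}

In this section we collect the definitions and the facts from real geometry that we need. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$-norm, and $\|v\|_w^2=\sum_iw_iv_i^2$. The positive constants $c,C$ may change from line to line and never depend on $n$.

\subsection{Problem Setting and Stationary Points}

Throughout, $X$ is closed and nonempty, and $A:X\to\R^m$ is locally Lipschitz. The {\it slope} of a function $g:X\to\R$ is
$$|\nabla g|(x)=\limsup_{X\ni z\to x}\frac{\max\{g(x)-g(z),0\}}{\|z-x\|},$$
with the value $0$ at isolated points. It vanishes at local minimizers. It equals $\|\nabla g(x)\|$ if $X=\R^k$ and $g$ is differentiable.

\begin{definition}\label{stat}
For $\bar x\in X$ let $Z=\{i:r_i(\bar x)=0\}$. We call $\bar x$ {\it stationary}, with multiplier $\lambda\in\R^m$, if
\begin{itemize}
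\item[(a)] $\lambda_i=p|r_i(\bar x)|^{p-2}r_i(\bar x)$ for $i\notin Z$, while for $i\in Z$ we have $\lambda_i=0$ if $p>1$ and $|\lambda_i|\le1$ if $p=1$;
\item[(b)] $|\nabla\langle\lambda,A\rangle|(z^l)\to0$ for some sequence $z^l\to\bar x$ in $X$.
\end{itemize}
\end{definition}

Condition (a) says that $\lambda$ is a subgradient of $\|\cdot\|_p^p$ at $r(\bar x)$. If $X=\R^k$ and $A\in\mathcal C^1$, then (b) reads $A'(\bar x)^T\lambda=0$, and all directional derivatives of $f$ at a stationary point are nonnegative.

\subsection{Tame Maps}

We fix an o-minimal structure on the real field that contains the function $t\mapsto t^p$, $t>0$, and call its sets and functions {\it definable}. We use the following facts \cite{vdD}.
\begin{itemize}
\item[(O1)] Sets described by first-order formulas in definable sets are definable. In particular, infima, derivatives and slopes of definable functions are definable. A definable subset of $\R$ is a finite union of points and intervals.
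\item[(O2)] A definable real function on $(0,t_0]$ is $\mathcal C^1$ and monotone on some interval $(0,t_1]$.
\item[(O3)] A definable family of nonempty sets $G_t$ admits a definable selection $t\mapsto g(t)\in G_t$.
\end{itemize}

\begin{definition}
The map $A$ is {\it tame} if its graph over $X\cap B$ is definable for every closed ball $B$.
\end{definition}

The main example is the structure $\R_{\rm an}^{\R}$. It contains the semialgebraic sets, the restrictions of analytic functions to compact boxes, and all real powers. Every positive function on $(0,t_0]$ that is definable in it is asymptotic to $ct^\theta$ as $t\to0$, for some $c>0$ and $\theta\in\R$ \cite{Miller}.

\subsection{Auxiliary Functional and Algorithm}

We use the functional of \cite{DDFG,Sigl},
$$\mathcal J(x,w,\epsilon)=\frac p2\sum_{i=1}^m\Big[w_i\big(r_i(x)^2+\epsilon^2\big)+\frac{2-p}{p}\,w_i^{p/(p-2)}\Big].$$

\begin{center}
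\fbox{\begin{minipage}{0.94\textwidth}
{\bf Algorithm 1: Nonlinear residual IRLS with vanishing smoothing}

{\bf Input:} $x^0\in X$, $\epsilon_0>0$, $\omega\ge0$, $K\ge0$. Set $j_0=1$.

For $n=0,1,\dots$ define $w^n$ as in \eqref{irls} and $\Phi_n(x)=\mathcal J(x,w^n,\epsilon_n)+\omega\|x-x^n\|^2$. Choose $x^{n+1}\in X$ such that
\begin{equation}\label{step}
\Phi_n(x^{n+1})\le\Phi_n(x^n),\qquad |\nabla\Phi_n|(x^{n+1})\le K\sqrt{d_n},
\end{equation}
where $d_n=f_{\epsilon_n}(x^n)-f_{\epsilon_n}(x^{n+1})$. The step is {\it successful} if
\begin{equation}\label{test}
|r_i(x^{n+1})|\le\Big(1+\frac1{j_n}\Big)\big(r_i(x^n)^2+\epsilon_n^2\big)^{1/2}\qquad\text{for all }i .
\end{equation}
In that case set $\epsilon_{n+1}=\epsilon_n/2$ and $j_{n+1}=j_n+1$. Otherwise keep both values.
\end{minipage}}
\end{center}

The first inequality in \eqref{step} implies $d_n\ge0$, by the proof of Lemma \ref{descent} below. We always assume that
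$$\mathcal D=\{x\in X: f(x)\le f_{\epsilon_0}(x^0)\}$$
is bounded. This holds if the lower bound in \eqref{bcc} is valid on $X$.

\begin{remark}
The exact step \eqref{irls} satisfies \eqref{step}, and so does every local minimizer of $\Phi_n$ that is no worse than $x^n$. If $K>0$, a strict descent method for $\Phi_n$, started at $x^n$, satisfies \eqref{step} after finitely many iterations provided that its slopes tend to zero.
\end{remark}

\section{Convergence Analysis}

In this section $A$ is tame. We call $(u,x,\epsilon)\in X\times X\times(0,\epsilon_0]$ {\it admissible} if \eqref{step} holds with $(x^n,x^{n+1},\epsilon_n)=(u,x,\epsilon)$. For such a triple we write $\Phi$ and $d$ in place of $\Phi_n$ and $d_n$, and set
$$\eta_i=(r_i(u)^2+\epsilon^2)^{1/2},\qquad\sigma_i=(r_i(x)^2+\epsilon^2)^{1/2},\qquad V=\Phi(x).$$
Since $w_i=\eta_i^{p-2}$, we have $\Phi(u)=f_\epsilon(u)$ and
\begin{equation}\label{V}
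V=\sum_{i=1}^m\Big[\frac p2\,\eta_i^{p-2}\big(r_i(x)^2+\epsilon^2\big)+\Big(1-\frac p2\Big)\eta_i^p\Big]+\omega\|x-u\|^2 .
\end{equation}
The quantities belonging to the $n$-th step are denoted by $\eta_i^n$, $\sigma_i^n$ and $V_n$.

\subsection{Preliminary Results}

We begin with a quantitative form of monotonicity, which is informative also for $\omega=0$.

\begin{lemma}\label{descent}
Every admissible triple satisfies $f_\epsilon(x)\le V\le f_\epsilon(u)$ and
\begin{equation}\label{dec}
d\ge\Big(1-\frac p2\Big)\sum_{i=1}^m\eta_i^{p-2}(\sigma_i-\eta_i)^2+\omega\|x-u\|^2 .
\end{equation}
\end{lemma}
Proof: For $s\ge0$ the weighted inequality of arithmetic and geometric means gives $s^p\le(p-1)s^2+(2-p)s$. This is the same as
$$\frac p2s^2+1-\frac p2-s^p\ge\Big(1-\frac p2\Big)(s-1)^2 .$$
We insert $s=\sigma_i/\eta_i$, multiply by $\eta_i^p$ and sum. By \eqref{V}, $V-f_\epsilon(x)$ is at least the right hand side of \eqref{dec}. Finally, $V\le\Phi(u)=f_\epsilon(u)$ by \eqref{step}. $\blacksquare$\\

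Hence $f_{\epsilon_n}(x^n)$ is nonincreasing, the iterates stay in the compact definable set $\mathcal D$, and $\sum_nd_n<\infty$.

\begin{lemma}\label{eps}
Algorithm 1 has infinitely many successful steps, so that $\epsilon_n\to0$ and $j_n\to\infty$. For every $\gamma>1$ there is $c>0$ such that $d_n+\epsilon_n^p-\epsilon_{n+1}^p\ge c\,\epsilon_n^{p\gamma}$ for all $n$.
\end{lemma}
Proof: If \eqref{test} fails for the index $i$, then $\sigma_i^n-\eta_i^n\ge\eta_i^n/j_n$, and \eqref{dec} gives
\begin{equation}\label{fail}
d_n\ge\Big(1-\frac p2\Big)\frac{(\eta_i^n)^p}{j_n^2}\ge\Big(1-\frac p2\Big)\frac{\epsilon_n^p}{j_n^2}.
\end{equation}
If all steps from some point on were unsuccessful, the right hand side would be constant, contradicting $d_n\to0$. In an unsuccessful step the second claim follows from \eqref{fail} and $\epsilon_n=2^{1-j_n}\epsilon_0$. In a successful step it follows from $\epsilon_n^p-\epsilon_{n+1}^p\ge\epsilon_n^p/2$. $\blacksquare$\\

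The next lemma is the central step. It bounds the decrease $d$ from below without any bound on the weights. Its second part uses the following growth condition at a point $\bar x$, where $0<\kappa\le1$ and $Z=\{i:r_i(\bar x)=0\}$:
\begin{equation}\label{G}
\Big(\|z-\bar x\|^2+\sum_{i\in Z}|r_i(z)|^p\Big)^{1/\kappa}\le C\big(f(z)-f(\bar x)\big).
\end{equation}

\begin{lemma}\label{key}
Let $D\subset X$ be compact and definable, $\bar f\in\R$ and $\bar\epsilon\ge0$. For $t>0$ let $G_t$ be the set of admissible triples with
$$u,x\in D,\qquad V=\bar f+t,\qquad 0\le\epsilon^p-\bar\epsilon^{\,p}\le\frac t{4m}.$$
There are $t_0>0$ and a nondecreasing definable function $\psi$ on $(0,t_0]$ such that
$$0<\psi(t)\le t,\qquad\int_0^{t_0}\psi(t)^{-1/2}\,dt<\infty,\qquad d\ge\psi(t)\ \text{ on }G_t .$$
If $\bar\epsilon=0$, $\bar f=f(\bar x)$ and \eqref{G} holds for all $z\in D$, then in addition $\psi(t)\ge c\,t^{2-\kappa}$.
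\end{lemma}
Proof: Let $\delta(t)\in[0,\infty]$ be the infimum of $d$ over $G_t$. By (O1), one of the alternatives $\delta(t)\ge t$, $0<\delta(t)<t$ and $\delta(t)=0$ holds on a whole interval $(0,t_0]$, with $t_0\le1$. In the first case $\psi(t)=t$ has all the required properties. In the second case we put $\psi=\delta$, and in the third $\psi(t)=t^2$. We shall prove in both cases that $\psi^{-1/2}$ is integrable, which rules out the third.

By (O3) there is a definable curve $t\mapsto(u(t),x(t),\epsilon(t))\in G_t$ along which $d\le2\psi(t)$. By (O2) we may decrease $t_0$ so that $\psi$, $\epsilon$ and all components of $u$, $x$, $r(u)$, $r(x)$ and $\eta$ are $\mathcal C^1$ and monotone on $(0,t_0]$. As $0<\psi(t)\le t$, the function $\psi$ is nondecreasing. The constants below may depend on the curve, but not on $t$.

We differentiate the identity $V=\bar f+t$, regarding $x,u,\epsilon,\eta$ as separate arguments in \eqref{V}. This gives
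\begin{equation}\label{chain}
1=T_x+T_u+T_\epsilon+T_\eta .
\end{equation}
The term $T_x$ is the derivative of $s\mapsto\Phi(x(s))$ at $s=t$, where $\Phi$ is frozen at the parameter $t$. Taking left difference quotients and using \eqref{step}, we find $T_x\le K\sqrt d\,\|x'\|$. By \eqref{dec},
$$T_u=-2\omega\langle x-u,u'\rangle\le2\sqrt{\omega d}\,\|u'\| .$$
Next let $e(t)=\epsilon(t)^p-\bar\epsilon^{\,p}$. Since $\eta_i\ge\epsilon$,
$$T_\epsilon=p\,\epsilon\epsilon'\sum_i\eta_i^{p-2}\le m|e'| .$$
By (O2), $e'$ has a limit in $[-\infty,\infty]$ as $t\to0$. By l'H\^opital's rule it equals $\lim e(t)/t$, which lies in $[0,1/(4m)]$. Thus $T_\epsilon\le1/2$ after a further decrease of $t_0$.

The remaining term is
$$T_\eta=\frac{p(2-p)}2\sum_i\eta_i^{p-3}(\eta_i+\sigma_i)(\eta_i-\sigma_i)\,\eta_i' .$$
The ratio $\sigma_i/\eta_i$ may be unbounded, but it is bounded wherever the $i$-th summand is positive. Indeed, at such a point either $\eta_i'>0$ and $\sigma_i<\eta_i$, or $\eta_i'<0$. In the latter case monotonicity gives $\eta_i\ge\eta_i(t_0)>0$ on all of $(0,t_0]$, while $\sigma_i$ is bounded. We discard the other summands and use \eqref{dec} to obtain
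$$T_\eta\le C\sum_i\eta_i^{p/2-1}|\eta_i-\sigma_i|\cdot\eta_i^{p/2-1}|\eta_i'|\le C\sqrt d\,\sum_i\big|(\eta_i^{p/2})'\big| .$$

Let $\varphi$ run through the components of $u$ and $x$ and the functions $\eta_i^{p/2}$. All of them are bounded and monotone. From \eqref{chain} and $d\le2\psi$ we get $\psi^{-1/2}\le C\sum_\varphi|\varphi'|$, and therefore
\begin{equation}\label{int}
t\,\psi(t)^{-1/2}\le\int_0^t\psi(s)^{-1/2}\,ds\le C\sum_\varphi|\varphi(t)-\varphi(0+)|<\infty .
\end{equation}
This proves the first part.

Under the additional hypotheses we have $f(x)\le\bar f+t$, $f(u)\le f_\epsilon(x)+d\le\bar f+3t$ and $\epsilon^p\le t$ along the curve. By \eqref{G}, the quantities $\|x-\bar x\|$, $\|u-\bar x\|$ and $\eta_i^{p/2}$ for $i\in Z$ are $O(t^{\kappa/2})$. For $i\notin Z$,
$$\big|\eta_i-|r_i(\bar x)|\big|\le C\|u-\bar x\|+\epsilon=O(t^{\kappa/2}),$$
and $s\mapsto s^{p/2}$ is Lipschitz near $|r_i(\bar x)|>0$. So the sum in \eqref{int} is $O(t^{\kappa/2})$, and $\psi(t)\ge c\,t^{2-\kappa}$ follows. $\blacksquare$\\

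We now apply this bound to sequences. The statement is not tied to the rule \eqref{test}.

\begin{lemma}\label{sum}
Let $(x^n,x^{n+1},\epsilon_n)$ be admissible triples, with $x^n$ in a compact definable set $D\subset X$ for large $n$, and with $\epsilon_n$ nonincreasing. Put
$$\bar\epsilon=\lim\epsilon_n,\qquad\bar f=\lim f_{\epsilon_n}(x^n),\qquad e_n=\epsilon_n^p-\bar\epsilon^{\,p},\qquad h_n=f_{\epsilon_n}(x^n)-\bar f+e_n .$$
Assume that for some $\gamma\in[1,2)$
\begin{equation}\label{C}
d_n+e_n-e_{n+1}\ge c\,e_n^\gamma\qquad\text{for all large $n$ with } e_n\ge\frac{h_n}{16m}.
\end{equation}
Let $\psi$ be given by Lemma \ref{key}, and let $\Psi(t)=c_1\min\{t^\gamma,\psi(t/4)\}$, $\Psi(0)=0$, with $c_1>0$ small enough. Then for large $n$
\begin{equation}\label{rec}
h_n-h_{n+1}\ge\Psi(h_n),\qquad\sum_{l\ge n}\sqrt{d_l}\le\int_0^{h_n}\Psi(t)^{-1/2}\,dt<\infty .
\end{equation}
\end{lemma}
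Proof: We have $h_n-h_{n+1}\ge d_n+e_n-e_{n+1}\ge0$ and $h_n\to0$. If $h_n=0$, then $d_l=0$ for all $l\ge n$, so we consider large $n$ with $h_n>0$.

If $e_n\ge h_n/(16m)$, the first inequality follows from \eqref{C}. If $d_n\ge h_n/2$, it follows from $\psi(t)\le t$. In the remaining case, Lemma \ref{descent} shows that $t=V_n-\bar f$ satisfies
$$h_n\ge t\ge h_n-e_n-d_n\ge h_n/4\ge4m\,e_n .$$
The $n$-th triple thus belongs to $G_t$, and $d_n\ge\psi(t)\ge\psi(h_n/4)$. This proves the first inequality. Since $\Psi$ is nondecreasing,
$$\sqrt{d_n}\le\sqrt{h_n-h_{n+1}}\le\frac{h_n-h_{n+1}}{\sqrt{\Psi(h_n)}}\le\int_{h_{n+1}}^{h_n}\Psi(t)^{-1/2}\,dt ,$$
and the second inequality follows by summation. $\blacksquare$

\subsection{Convergence and Error Decay Rates}

We can now state the main result.

\begin{theorem}\label{main}
Let $1\le p<2$, let $A:X\to\R^m$ be locally Lipschitz and tame, and let $\mathcal D$ be bounded. Every sequence generated by Algorithm 1 has the following properties.
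\begin{itemize}
\item[(i)] We have $\epsilon_n\to0$ and $\sum_n\sqrt{d_n}<\infty$, and $|r_i(x^n)|$ converges for every $i$. Every accumulation point of the iterates $x^{n+1}$ produced by successful steps is stationary for $f$.
\item[(ii)] If $\omega>0$, or if $\omega=0$ and the USCC-1 holds, then $\sum_n\|x^{n+1}-x^n\|<\infty$ and $x^n$ converges to a stationary point $\bar x$ of $f$. If moreover the structure is $\R_{\rm an}^{\R}$, then $\|x^n-\bar x\|=O(n^{-\tau})$ for some $\tau>0$.
\end{itemize}
Suppose now that $x^n\to\bar x$, and that for some $q\ge p$ and some $\hat C>0$
\begin{equation}\label{growth}
f(z)-f(\bar x)\ge\hat C\|z-\bar x\|^q\qquad\text{for all $z\in X$ near $\bar x$}.
\end{equation}
\begin{itemize}
\item[(iii)] If $q>p$, then $\|x^n-\bar x\|=O(n^{-1/(q-p)})$ and $f(x^n)-f(\bar x)=O(n^{-q/(q-p)})$.
\item[(iv)] There is $\mu<1$ with
$$\|x^n-\bar x\|^2+|f(x^n)-f(\bar x)|+\epsilon_n^p\le C\mu^n$$
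in each of the following two cases:
\begin{itemize}
\item[(a)] $q=p$;
\item[(b)] $q=2$, $X=\R^k$, $A\in\mathcal C^1$ with $A(z)=A(\bar x)+A'(\bar x)(z-\bar x)+O(\|z-\bar x\|^2)$, and $\bar x$ has a multiplier with $|\lambda_i|<1$ for all $i\in Z$. This last condition (strict complementarity) is automatic for $p>1$.
\end{itemize}
\end{itemize}
\end{theorem}
Proof: (i) By Lemma \ref{eps}, we have $\bar\epsilon=0$, and \eqref{C} holds for every $\gamma\in(1,2)$. Lemma \ref{sum} with $D=\mathcal D$ gives $\sum_n\sqrt{d_n}<\infty$. As the $\eta_i^n$ are bounded, \eqref{dec} yields
$$|\eta_i^{n+1}-\eta_i^n|\le|\sigma_i^n-\eta_i^n|+\epsilon_n-\epsilon_{n+1}\le C\sqrt{d_n}+\epsilon_n-\epsilon_{n+1}.$$
Hence $\eta_i^n$ converges, and $|r_i(x^n)|$ has the same limit.

Let $x^{n+1}\to\bar x$ along a sequence of successful steps. Then $\eta_i^n\to|r_i(\bar x)|$. We put $\lambda_i^n=p\,w_i^nr_i(x^{n+1})$. For $i\notin Z$ these numbers tend to $p|r_i(\bar x)|^{p-2}r_i(\bar x)$. For $i\in Z$ we use \eqref{test}, which gives
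$$|\lambda_i^n|\le p\,(1+1/j_n)(\eta_i^n)^{p-1}.$$
So a subsequence of $\lambda^n$ converges to a vector $\lambda$ as in Definition \ref{stat}(a). Up to an additive constant,
$$\Phi_n(z)=\langle\lambda^n,A(z)\rangle+\frac p2\|A(z)-A(x^{n+1})\|_{w^n}^2+\omega\|z-x^n\|^2 .$$
For fixed $n$ the middle term is $O(\|z-x^{n+1}\|^2)$ and does not affect the slope at $x^{n+1}$. With \eqref{step}, \eqref{dec} and the Lipschitz continuity of $A$ near $\bar x$ we conclude that
$$|\nabla\langle\lambda,A\rangle|(x^{n+1})\le K\sqrt{d_n}+2\sqrt{\omega d_n}+C\|\lambda-\lambda^n\|\to0$$
along the subsequence. Thus $\bar x$ is stationary.\\

(ii) If $\omega>0$, then $\|x^{n+1}-x^n\|\le C\sqrt{d_n}$ by \eqref{dec}. Under the USCC-1 the same holds, because $\Phi_n(x^n)-\Phi_n(x^{n+1})\le d_n$ by Lemma \ref{descent}. Convergence and stationarity now follow from (i).

For the rates we note that for a nonnegative sequence and $\gamma>1$,
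\begin{equation}\label{poly}
h_n-h_{n+1}\ge c\,h_n^\gamma\ \text{ for large }n\qquad\Longrightarrow\qquad h_n=O(n^{-1/(\gamma-1)}).
\end{equation}
Indeed, convexity gives $h_{n+1}^{1-\gamma}-h_n^{1-\gamma}\ge(\gamma-1)c$ as long as $h_{n+1}>0$. In $\R_{\rm an}^{\R}$ we have $\psi(t)\sim ct^\theta$, and $\theta<2$ because $\psi^{-1/2}$ is integrable. We choose $\gamma$ with $\max\{1,\theta\}<\gamma<2$, so that $\Psi(t)\ge ct^\gamma$. Then \eqref{rec} shows that \eqref{poly} applies and that $\|x^n-\bar x\|\le Ch_n^{1-\gamma/2}$.\\

(iii) Now $\bar f=f(\bar x)$. Let $D$ be the intersection of $X$ with a small closed ball around $\bar x$. For $i\in Z$ we have $|r_i(z)|\le C\|z-\bar x\|$ on $D$, so \eqref{growth} implies \eqref{G} on $D$ with $\kappa=p/q$. We apply Lemma \ref{sum} with this $D$ and $\gamma=2-p/q\in(1,2)$. By Lemma \ref{key}, $\Psi(t)\ge ct^\gamma$, and \eqref{poly} gives $h_n=O(n^{-q/(q-p)})$. The claim follows, since $\hat C\|x^n-\bar x\|^q\le f(x^n)-f(\bar x)\le h_n$ for large $n$.\\

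(iv) We first check \eqref{G} near $\bar x$ with $\kappa=1$. In case (a) this follows as in (iii). In case (b) we use the convexity of $|\cdot|^p$ for $i\notin Z$, and for $i\in Z$ the fact that $\lambda_i=0$ if $p>1$ and $|\lambda_i|<1$ if $p=1$. We obtain
$$f(z)-f(\bar x)\ge\langle\lambda,A(z)-A(\bar x)\rangle+c\sum_{i\in Z}|r_i(z)|^p\ge-C\|z-\bar x\|^2+c\sum_{i\in Z}|r_i(z)|^p,$$
because $A'(\bar x)^T\lambda=0$. Together with \eqref{growth} this gives \eqref{G} with $\kappa=1$. Hence $\psi(t)\ge ct$ for a set $D$ as in (iii).

It remains to verify \eqref{C} with $\gamma=1$. Let $n$ be large and $e_n=\epsilon_n^p\ge h_n/(16m)$. If the step is successful, then $e_n-e_{n+1}\ge e_n/2$. Otherwise \eqref{test} fails for some index $i$. If $i\notin Z$, then $\eta_i^n\ge c$, and \eqref{fail} gives $d_n\ge c/j_n^2\ge c\,\epsilon_n^p$. If $i\in Z$, then \eqref{G} gives
$$|r_i(x^n)|^p\le Ch_n\le C\epsilon_n^p,$$
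so that $\epsilon_n\le\eta_i^n\le C\epsilon_n$. The failure of \eqref{test} implies $(\sigma_i^n)^2\ge(\eta_i^n)^2+\epsilon_n^2$. Therefore $\sigma_i^n-\eta_i^n\ge c\,\epsilon_n$, and $d_n\ge c\,\epsilon_n^p$ by \eqref{dec}.

Lemma \ref{sum} now yields $h_{n+1}\le(1-c)h_n$ for large $n$. By \eqref{G} and the definition of $h_n$, each of the three terms in the claim is eventually at most $Ch_n$. $\blacksquare$

\begin{remark}
For $\omega=0$ the convergence of $x^n$ needs some further assumption. In the example of Section \ref{sec:false} every $\Phi_n$ is even, so the sign of each iterate can be chosen freely.
\end{remark}

\section{Starting Points and Global Minimizers}

Which stationary point is reached depends on $x^0$. In this section $x^*$ is a global minimizer of $f$, and the lower bound in \eqref{bcc} holds on $X$.

\subsection{Convergence to the Global Minimizer}

For smooth maps and $p>1$, a bound on the initial residual replaces both convexity conditions of \cite{Sigl}.

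\begin{corollary}\label{global}
Let $1<p<2$ and $X=\R^k$. Let $A\in\mathcal C^1$ be tame, with
$$\|A(x)-A(z)-A'(z)(x-z)\|_p\le\frac L2\|x-z\|^2\qquad\text{for }x,z\in\mathcal D .$$
If $L\,f_{\epsilon_0}(x^0)^{1/p}<(p-1)\alpha^2$, then for every $\omega\ge0$ the iterates of Algorithm 1 satisfy $\|x^n-x^*\|^2\le C\mu^n$ with some $\mu<1$.
\end{corollary}
Proof: The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ \cite{BCL}. That is,
$$\|b\|_p^2\ge\|a\|_p^2+2\langle g(a),b-a\rangle+(p-1)\|b-a\|_p^2,$$
where the gradient $g(a)$ has dual norm $\|a\|_p$. Let $z\in\mathcal D$ be stationary. Then $g(r(z))$ is a multiple of the multiplier, so $A'(z)^Tg(r(z))=0$. For $x\in\mathcal D$ it follows that
\begin{equation}\label{sc}
\|r(x)\|_p^2-\|r(z)\|_p^2\ge(p-1)\|A(x)-A(z)\|_p^2-L\|r(z)\|_p\|x-z\|^2 .
\end{equation}
If one of the points $x,z$ is $x^*$, our hypothesis makes the right hand side at least $c\|x-z\|^2$. The choice $x=x^*$ shows that $z=x^*$.

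By Theorem \ref{main}(i), $x^*$ is therefore a stationary accumulation point of the iterates, and $f(x^n)\to f(x^*)$. Now \eqref{sc} with $z=x^*$ gives $x^n\to x^*$. As $x^*$ is an interior point of $\mathcal D$, it also gives \eqref{growth}, with $q=p$ if $r(x^*)=0$ and with $q=2$ otherwise. Theorem \ref{main}(iv) applies. $\blacksquare$

\subsection{Random Initial Weights}

Starting from the unweighted least squares solution, as in \cite{Sigl}, guarantees only $\|r(x^0)\|_p\le m^{1/p-1/2}\|r(x^*)\|_p$. Random weights replace $m$ by $k$, up to a logarithm. The use of heavy-tailed random scalings for this purpose comes from subspace embeddings for linear regression \cite{SW,WZ}. Let $S>0$ be the stable random variable with $\mathbb E\,e^{-tS}=\exp(-t^{p/2})$ for $t\ge0$.

\begin{proposition}\label{random}
Let $k\le m$ and $\|A(x)-A(z)\|_p\le\beta\|x-z\|$ on $X$, where $\beta\ge\alpha$. Put $\Gamma=k\log(2m\beta/\alpha)$. Let $w_1,\dots,w_m$ be independent copies of $S$, and let $x^0$ minimize $\|r(x)\|_w$ over $X$. With probability at least $1/2$,
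$$\|r(x^0)\|_p\le C_p\,\Gamma^{1/p-1/2}\,\|r(x^*)\|_p,$$
where $C_p$ depends only on $p$.
\end{proposition}
Proof: In this proof constants depend only on $p$. We may assume that $\rho=\|r(x^*)\|_p>0$. For fixed $v\in\R^m$, comparison of Laplace transforms shows that $\|v\|_w^2$ has the law of $\|v\|_p^2S$. Markov's inequality with $t=(2s)^{-2/(2-p)}$ gives
\begin{equation}\label{small}
\mathbb P(S\le s)\le\exp(ts-t^{p/2})=\exp\big(-\tfrac12(2s)^{-p/(2-p)}\big).
\end{equation}
Choose $M$ with $\mathbb P(S>M)\le1/8$. With probability at least $3/4$,
\begin{equation}\label{good}
\|r(x^*)\|_w^2\le M\rho^2\qquad\text{and}\qquad\sum_iw_i\le Mm^{2/p}.
\end{equation}

Let $\Lambda=(C_1\Gamma)^{1/p-1/2}$ with $C_1\ge2$, so that $\Lambda\ge1$. For $l\ge0$ let
$$X_l=\{x\in X:2^l\Lambda\rho\le\|r(x)\|_p<2^{l+1}\Lambda\rho\}.$$
By \eqref{bcc}, $X_l$ lies in a ball of radius $2^{l+2}\Lambda\rho/\alpha$. It therefore contains a net $N_l$ of mesh $\rho/(\beta m^{1/p})$ with at most $(2^{l+4}\Lambda m\beta/\alpha)^k$ points. Since $\Lambda\le C_1\Gamma\le C_1(2m\beta/\alpha)^2$, this number is at most $\exp(C\Gamma(l+\log C_1))$.

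Suppose that \eqref{good} holds and $x^0\in X_l$. Then a nearest point $z\in N_l$ satisfies
$$\|r(z)\|_w\le\|r(x^0)\|_w+\sqrt M\,m^{1/p}\|A(z)-A(x^0)\|_p\le2\sqrt M\rho .$$
For a fixed $z\in N_l$, the event $\|r(z)\|_w\le2\sqrt M\rho$ has probability at most $\exp(-c\,4^lC_1\Gamma)$, by \eqref{small} and $2p/(2-p)\ge2$. If $C_1$ is large, the sum of these probabilities over all $l$ and all $z\in N_l$ is at most $1/4$. So with probability at least $1/2$ the point $x^0$ lies in no $X_l$, which means that $\|r(x^0)\|_p<\Lambda\rho$. $\blacksquare$

\begin{remark}
If $f(x^0)>0$ and $\epsilon_0^p=f(x^0)/m$, then $f_{\epsilon_0}(x^0)\le2f(x^0)$. All iterates of Algorithm 1 and their limit then obey the bound of Proposition \ref{random} with $2C_p$ in place of $C_p$. The threshold in Corollary \ref{global} is met if $2C_p\Gamma^{1/p-1/2}L\|r(x^*)\|_p<(p-1)\alpha^2$. Taking the best of $T$ independent starting points reduces the probability of failure to $2^{-T}$.
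\end{remark}

\section{Examples}

The following three examples mark the limits of the theory. In all of them \eqref{irls} is solved exactly.

\subsection{A Simple Example for $A:\R\to\R^2$}\label{sec:false}

We take the test problem $A(x)=(x,x^2)$, $y=(0,0.9)$ of \cite[Section 5.1]{Sigl}, with $p=1$, $\omega=0$, the rule \eqref{old} and $\tilde\epsilon=0.01$.

Let $0\le\epsilon\le0.01$. The function $f_\epsilon$ is strictly increasing in $x^2$ for $|x|\le0.4$. Moreover $f_\epsilon(0)\le0.92$, and $f_\epsilon\ge f\ge\sqrt{0.9}>0.94$ for $|x|\ge0.4$. Hence $0$ is the unique global minimizer of $f_\epsilon$. The BCC at $x^*=0$ holds on every ball.

The subproblems are quadratic in $x^2$. We choose their positive solutions and put $b_n=0.9-(x^n)^2$. The least squares start gives $b_1=1/2$, and by induction
$$b_{n+1}=\frac{w_1^n}{2w_2^n}=\frac12\Big(\frac{b_n^2+\epsilon_n^2}{0.9-b_n+\epsilon_n^2}\Big)^{1/2}\in(0,1/2).$$
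Thus $x^n\ge\sqrt{0.4}$ and $\epsilon_n\ge\tilde\epsilon$ for all $n\ge1$. As long as $\epsilon_n>\tilde\epsilon$ we have $\epsilon_n\le b_n$, and then $b_{n+1}\le b_n/\sqrt{1.3}$. So $\epsilon_n=\tilde\epsilon$ eventually. The weighted sum of squares decreases in each step by $w_2^n((x^n)^2-(x^{n+1})^2)^2\ge|x^n-x^{n+1}|^2$, so the USCC-1 holds (with $x^0=x^1$).

All hypotheses of \cite[Theorem 3.17(ii)]{Sigl} are satisfied, and yet the iterates stay away from the global minimizer of $f_{\tilde\epsilon}$. The step that fails is \cite[Lemma 3.16]{Sigl}, according to which every fixed point of the iteration is a global minimizer.

\subsection{Optimality of the Rates}

\begin{proposition}\label{sharp}
Let $q>p$ and $X=[0,a]$, where $0<a\le1/2$ and $\frac qpa^{q-p}\le\frac12$. Let $y=0$ and $A(x)=(x,(1-x^p+x^q)^{1/p})$, so that $f(x)=1+x^q$. For every $x^0\in(0,a]$, every $\omega\ge0$ and every sequence $\epsilon_n\ge0$, the iterates \eqref{irls} satisfy $x^n\ge c\,n^{-1/(q-p)}$ for $n\ge1$.
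\end{proposition}
Proof: Let $u=x^n>0$. The function $r_2$ is decreasing, and $u\le r_2(u)$. The latter gives $w_1^n/w_2^n\le(r_2(u)/u)^{2-p}$. Also
$$r_2(z)r_2'(z)=-r_2(z)^{2-p}z^{p-1}\big(1-\tfrac qpz^{q-p}\big).$$
For $0<z\le u$ we conclude that
$$\frac{\Phi_n'(z)}{p\,w_2^n}\le r_2(u)^{2-p}z^{p-1}\Big[\Big(\frac zu\Big)^{2-p}-1+\frac qp\,u^{q-p}\Big].$$
Hence $x^{n+1}\ge u(1-\frac qpu^{q-p})^{1/(2-p)}$. This implies $(x^{n+1})^{p-q}\le(x^n)^{p-q}+C$, and the claim follows. $\blacksquare$\\

For $p=1$ and $q=2$ the map is $A(x)=(x,1-x+x^2)$, and we may also take $X=\R$. Then $f(x)\ge1+x^2$, and the only multiplier at $0$ is $(1,1)$. For $0<x^n<1/2$ the function $\Phi_n$ is convex with $\Phi_n'(1/2)>0$, so the same computation gives $x^n(1-2x^n)\le x^{n+1}<1/2$. This excludes linear convergence to $0$. Strict complementarity therefore cannot be omitted from Theorem \ref{main}(iv).

\subsection{Divergence under the Original Smoothing Rule}

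One might expect convergence for tame maps whenever $\epsilon_n$ decreases to a positive limit, since the weights then stay bounded. This is false. In the following construction the iterates slide around a circle until they meet a barrier, and each time the rule \eqref{old} moves the barrier behind them.

\begin{theorem}\label{div}
Let $1\le p<2$, $0<\tilde\epsilon\le1/2$ and $y=0$. There is a $\mathcal C^3$ map $A:\R^3\to\R^4$, tame in $\R_{\rm an}^{\R}$, which satisfies the BCC on $\R^3$ and whose squared components have bounded Hessians, with the following property. For every sufficiently large $\omega$ there is a local minimizer $x^1$ of $\|A\|^2$ from which the iteration \eqref{irls}, \eqref{old} does not converge.
\end{theorem}
Proof: {\it Step 1: the map.} We use cylindrical coordinates $(\varrho,\theta,z)$ with $\theta\in(-\pi,\pi]$. Let $\chi,H:\R\to[0,1]$ be piecewise polynomial $\mathcal C^3$ functions, with $\chi=1$ on $[2,5]$, $\chi=0$ outside $(1,6)$, $H=0$ on $(-\infty,3]$ and $H=1$ on $[4,\infty)$. Put
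$$g=z^4\chi(\theta/z),\qquad P=z^6\big(2\pi H(\theta/z)-\theta\big)\qquad\text{for }z>0,$$
and $g=P=0$ for $z\le0$. For $|z|<1/2$ these are $\mathcal C^3$ functions on the cylinder: the formulas match across $\theta=\pm\pi$, and near $(\theta,z)=(0,0)$ they are sums of homogeneous functions of degree at least $4$. We have $g=O(z^4)$, $\nabla g=O(|z|^3)$, $P=O(z^6)$ and $\nabla P=O(|z|^5)$. Define
$$U_{1}=\tfrac14+z+z^4-2g,\quad U_{2}=\tfrac14+z+z^4+2g,\quad U_3=\phi(z)+P,\quad U_4=B-U_1-U_2-U_3,$$
where $B$ and $\phi$ are chosen as follows.

Let $\bar U_i(z)$ be $U_i$ with $g$ and $P$ omitted, let $W(v)=v^{p/2-1}$, and set
$$R(\tilde z,z,\zeta)=\sum_{i=1}^4W\big(\bar U_i(z)+\tfrac14+\zeta\big)\,\bar U_i'(\tilde z).$$
For large $B$ the equation $R(z,z,z)=0$, $\phi(0)=1$ can be solved for $\phi'$, since the coefficient of $\phi'$ at $z=0$ is $W(\frac54)-W(B-\frac54)>0$. We let $\phi$ be the analytic solution of this differential equation near $0$. As $B\to\infty$ we have $\phi'(0)\to-2W(\frac12)/W(\frac54)$ and
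$$\partial_\zeta R(0,0,0)\to2W(\tfrac12)\big(\tfrac p2-1\big)\big(2-\tfrac45\big)<0 .$$
We fix a large $B$. Then near the origin
\begin{equation}\label{R}
R(\tilde z,z,\zeta)=a_1\cdot(z-\zeta)+a_2\cdot(\tilde z-z)
\end{equation}
with bounded functions $a_1,a_2$, where $a_1\ge c$.

Let $\Omega=\{\frac12\le\varrho\le2,\ |z|\le z_*\}$ with $z_*$ small. Let $\Theta:\R^3\to[0,1]$ be a semialgebraic $\mathcal C^3$ function that equals $1$ on $\Omega$ and is supported in a small neighborhood of $\Omega$ on which all $U_i$ are positive. We set
$$A(x)=\Theta(x)\big(\sqrt{U_i(x)}\big)_{i=1}^4+(1-\Theta(x))\,(x_1+4,\ x_2+4,\ x_3+4,\ x_1+4).$$
The only zero of $A$ is $x^*=(-4,-4,-4)$. Outside a compact set that does not contain $x^*$, the map $A$ agrees with an injective affine map. This gives the BCC and the bound on the Hessians. Since $\|A\|^2=B$ on $\Omega$, every interior point of $\Omega$ is a local minimizer of $\|A\|^2$.\\

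{\it Step 2: one iteration.} We fix a large $\omega$, on which constants may now depend, and start at $(\varrho,\theta,z)=(1,0,z_1)$ with $z_1>0$ sufficiently small. Write $\epsilon_n^2=\frac14+\zeta_n$ and $\xi_n=\theta_n/z_n$, so that $\zeta_1=z_1+z_1^4$. We show by induction that
\begin{equation}\label{inv}
\tfrac34\le\varrho_n^2\le1,\qquad0<z_n\le2\zeta_1,\qquad|z_n-\zeta_n|\le z_n^4 .
\end{equation}
Assume this up to the index $n$. Since $\epsilon_n\ge1/2$, the weights are at most $2$, and $\Phi_n$ is $\omega$-strongly convex. By \eqref{R} and the bounds on $g$ and $P$ we have $\nabla\Phi_n(x^n)=O(z_n^4)$. Hence $\|x^{n+1}-x^n\|=O(z_n^4)$ and $x^{n+1}$ lies in the interior of $\Omega$. The optimality condition is
\begin{equation}\label{foc}
x^{n+1}-x^n=-\frac p{4\omega}\sum_{i=1}^4w_i^n\,\nabla U_i(x^{n+1}).
\end{equation}
The $U_i$ do not depend on $\varrho$. So the planar part of the step is tangential at $x^{n+1}$, and $0\le\varrho_n^2-\varrho_{n+1}^2\le\|x^{n+1}-x^n\|^2$. By \eqref{dec} these squares sum to at most $f_{\epsilon_1}(x^1)/\omega\le1/4$. This proves the first part of \eqref{inv} for $n+1$.

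We have $w_1^n-w_2^n=O(z_n^4)$. Omitting $g$ and $P$ changes $w_1^n+w_2^n$ by $O(z_n^8)$, and $w_3^n$, $w_4^n$ by $O(z_n^6)$. The vertical component of the sum in \eqref{foc} is therefore $R(z_{n+1},z_n,\zeta_n)+O(z_n^5)$. As $\omega$ is large, \eqref{R} gives
\begin{equation}\label{z}
z_{n+1}-z_n=-\tau_n(z_n-\zeta_n)+O(z_n^5),\qquad c\le\tau_n\le\tfrac12 .
\end{equation}
It follows that $|z_{n+1}-\zeta_n|\le(1-c)z_n^4+O(z_n^5)<z_{n+1}^4$. The smallest residual at $x^{n+1}$ is $\sqrt{U_1}>\tilde\epsilon$, so \eqref{old} reads
$$\zeta_{n+1}=\min\big\{\zeta_n,\ z_{n+1}+z_{n+1}^4(1-2\chi(\xi_{n+1}))\big\}.$$
Thus $|z_{n+1}-\zeta_{n+1}|\le z_{n+1}^4$ and $z_{n+1}\le2\zeta_{n+1}\le2\zeta_1$, which completes the induction. We also see that
\begin{equation}\label{zeta}
\zeta_{n+1}=\zeta_n\ \text{ if }\xi_{n+1}\notin(1,6),\qquad\zeta_{n+1}=z_{n+1}-z_{n+1}^4\ \text{ if }\xi_{n+1}\in[2,5].
\end{equation}

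By \eqref{foc}, the increment $\Delta_n$ of the angle satisfies
$$\tan\Delta_n=-\frac p{4\omega\varrho_{n+1}^2}\Big[(w_3^n-w_4^n)\,\partial_\theta P(x^{n+1})+O(z_n^7)\Big],$$
where $w_3^n-w_4^n\ge c$. In particular $\Delta_n=O(z_n^5)$. There are two kinds of steps.
\begin{itemize}
\item[(a)] If $\xi_{n+1}\notin[3,4]$, then $\partial_\theta P(x^{n+1})=-z_{n+1}^6$, and so $\Delta_n\ge cz_n^6$.
\item[(b)] If $\xi_{n+1}\in[3,4]$, then $\xi_n\in[2,5]$, so $n\ge2$ and $\zeta_n=z_n-z_n^4$. Now \eqref{z} and \eqref{zeta} give $\zeta_{n+1}\le(1-cz_n^3)\zeta_n$, whereas $\theta_{n+1}=(1+O(z_n^4))\theta_n$.
\end{itemize}

{\it Step 3: divergence.} Suppose that $x^n$ converges. If $\lim\zeta_n>0$, then $z_n\ge c$, and every step changes either the angle or $\zeta_n$ by at least a fixed amount. This is impossible. Hence $\zeta_n\to0$ and $z_n\to0$. Since $\zeta_n>0$, \eqref{zeta} shows that $\xi_n\in(1,6)$ for infinitely many $n$. Consequently $\theta_n\to0$, and along these indices
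$$0<\theta_n^2/\zeta_n\le72z_n\to0 .$$
On the other hand, from any sufficiently late such index on, steps of both kinds keep $\theta_n$ positive and increase $\theta_n^2/\zeta_n$. This is a contradiction. $\blacksquare$\\

So the statement on accumulation points in \cite[Theorem 4.6]{Sigl} cannot be strengthened to convergence, even for tame maps, and \eqref{C} cannot be dropped from Lemma \ref{sum}. Algorithm 1 converges for the same map by Theorem \ref{main}.

\section{Appendix}

\subsection{Linearization of the inner problem}

Let $X=\R^k$, and let $A$ be tame with a locally Lipschitz derivative. We replace \eqref{step} by one Levenberg--Marquardt step,
\begin{equation}\label{LM}
x^{n+1}=x^n+v^n,\qquad v^n=\argmin_v\ \frac p2\|r(x^n)+A'(x^n)v\|_{w^n}^2+\omega\|v\|^2 .
\end{equation}
On the left hand side of \eqref{test} we replace $r(x^{n+1})$ by $r(x^n)+A'(x^n)v^n$.

\begin{proposition}
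If $\mathcal D$ is bounded, there is $\omega_0>0$ such that Theorem \ref{main} holds for this iteration for every $\omega\ge\omega_0$.
\end{proposition}
Proof: We now call $(u,x,\epsilon)$ admissible if $u\in\mathcal D$, $0<\epsilon\le\epsilon_0$ and $x=u+v$ is given by \eqref{LM}. With $\hat r=r(u)+A'(u)v$ we redefine
$$\sigma_i=(\hat r_i^2+\epsilon^2)^{1/2},\qquad\lambda_i=p\,w_i\hat r_i,\qquad V=f_\epsilon(u).$$
The normal equation is $A'(u)^T\lambda+2\omega v=0$. The linearized functional is quadratic. Its value at $0$ is $f_\epsilon(u)$, and its minimum is $f_\epsilon(u)-Q$, where $Q=\frac p2\|A'(u)v\|_w^2+\omega\|v\|^2$. The scalar inequality in the proof of Lemma \ref{descent} gives
$$\sum_i\sigma_i^p+\omega\|v\|^2\le f_\epsilon(u)-Q .$$
For $\omega\ge1$ this bounds $v$ uniformly. The functions $s\mapsto(s^2+\epsilon^2)^{p/2}$ are Lipschitz on bounded sets, uniformly in $\epsilon\le\epsilon_0$, and $\|r(x)-\hat r\|\le C\|v\|^2$. Hence $f_\epsilon(x)\le\sum_i\sigma_i^p+C_0\|v\|^2$, with $C_0$ independent of $u$, $\epsilon$ and $\omega$. For $\omega\ge\omega_0=\max\{1,C_0\}$ we obtain $d\ge Q$. Since $|\sigma_i-\eta_i|\le|(A'(u)v)_i|$ and $p/2\ge1-p/2$, Lemma \ref{descent} holds, and so does Lemma \ref{eps}.

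In Lemma \ref{key} we differentiate $f_\epsilon(u)=\bar f+t$ and insert the normal equation. In place of \eqref{chain} we get
$$1=-2\omega\langle v,u'\rangle-p\sum_iw_i\,(A'(u)v)_i\,(r_i\circ u)'+T_\epsilon\le C\sqrt d\,\Big(\|u'\|+\sum_i\big|(|r_i\circ u|^{p/2})'\big|\Big)+\frac12 .$$
Here we used $d\ge Q$, and the fact that near $t=0$ each $r_i\circ u$ either vanishes identically or has no zeros, in which case $w_i^{1/2}\le|r_i(u)|^{p/2-1}$. The rest of that proof applies with $|r_i(u)|^{p/2}$ in place of $\eta_i^{p/2}$.

Lemma \ref{sum} is unchanged and shows that $x^n$ has finite length, so that the residuals converge as well. Along successful steps the vectors $\lambda^n$ obey the same bounds as before, and $A'(x^n)^T\lambda^n=-2\omega v^n\to0$. The limit is therefore stationary. The proofs of the rates carry over word for word. $\blacksquare$

\end{document}
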